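\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cu}{\mathfrak i}
\DeclareMathOperator{\wind}{wind}

\begin{document}
\title{A short proof of the finite reduction of the eigenvalue problem\\ for finitely representable quasi-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finitely representable quasi-Toeplitz matrix is the sum $A=T(a)+E$ of a
semi-infinite band Toeplitz matrix, with lower and upper bandwidths $m,n>0$,
and a matrix $E$ with finitely many nonzero entries. A theorem of Bini,
Iannazzo, Meini, Meng and Robol reduces the equation $A\bm v=\lambda\bm v$ in
$\ell^2$ to a finite nonlinear eigenvalue problem $WV(\lambda)\bm\beta=0$ with
$W$ constant. We derive this theorem from one block matrix identity and the
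invertibility of a triangular matrix. The proof shows that the finite problem
yields exactly those eigenvectors which are annihilated by the rows of $E$
below the $m$th. If these rows vanish, as the hypothesis of the theorem
implicitly requires, all eigenvectors are obtained. Otherwise eigenvalues can
be missed. If these rows have rank $r$, the same argument with $r$ further
unknowns gives an exact reduction for every $\lambda\in\mathbb C$.
\end{abstract}

\section{Introduction}
Given a Laurent polynomial $a(z)=\sum_{i=-m}^na_iz^i$ with complex
coefficients, where $m,n>0$ and $a_{-m}a_n\ne0$, let
$T(a)=(a_{j-i})_{i,j\ge1}$ be the corresponding Toeplitz matrix. Let
$E=(e_{i,j})_{i,j\ge1}$ vanish outside its leading $k_1\times k_2$ block. The
sum $A=T(a)+E$ is called a finitely representable quasi-Toeplitz (QT) matrix.
Throughout the paper $A$ has this form and acts on $\ell^2$.

Such matrices describe translation invariant models on a half-line, with $E$
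accounting for the boundary. They occur in quasi-birth-death processes
\cite{bmm} and in finite difference schemes \cite{bw}, \cite{bls}. For their
arithmetic see \cite{bmr}, and for the spectral theory of $T(a)$ see the book
\cite{bg}.

Bini, Iannazzo, Meini, Meng and Robol \cite{bimmr} compute eigenvalues of $A$
by applying Newton's method to a finite nonlinear eigenvalue problem (NEP).
This problem involves a constant matrix $W$, recalled in \eqref{eq:W} below,
and the difference equation
\begin{equation}\label{eq:diff}
\sum_{j=-m}^na_jx_{k+j}=\lambda x_k,\qquad k>t,
\end{equation}
where $t\ge m$. Let $q=\max(m,k_1)$, let $\mathbb T$ be the unit circle, let
$\wind$ denote the winding number on $\mathbb T$, and let $Z$ be the shift
$(Z\bm x)_i=x_{i+1}$. Their main theorem can be stated as follows.

\begin{theorem}[{\cite[Theorem 3.1]{bimmr}}]\label{th:orig}
Let $\lambda$ belong to a connected component $\Omega$ of
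$\mathbb C\setminus a(\mathbb T)$, and set $p=m+\wind(a-\lambda)$.
\begin{itemize}
\item[(a)] If $p>q$, every point of $\Omega$ is an eigenvalue of $A$.
\item[(b)] Suppose that $p\le q$ and that $V(\lambda)$ has $p$ columns, which
form a basis of the $\ell^2$ solutions of \eqref{eq:diff} with $t=q$. Then
$\lambda$ is an eigenvalue of $A$ if and only if $WV(\lambda)\bm\beta=0$ for
some $\bm\beta\in\mathbb C^p\setminus\{0\}$. The eigenvectors are the
corresponding vectors $Z^mV(\lambda)\bm\beta$.
\end{itemize}
\end{theorem}

\subsection{Main results}
We give a short proof of Theorem \ref{th:orig}. The proof in \cite{bimmr} first
derives an intermediate NEP from the first $q$ rows of $A-\lambda I$. It then
shows that $Z^m$ maps the solution space of \eqref{eq:diff} injectively into
itself, deduces that $Z^mV(\lambda)=V(\lambda)S(\lambda)$ with $S(\lambda)$
nonsingular, and transforms the intermediate NEP by means of $S(\lambda)^{-1}$.
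We use none of these steps. Instead we observe that, on the kernel of $W$, the
shift $Z^m$ is one-to-one and $(A-\lambda I)Z^m$ coincides with an upper
triangular Toeplitz matrix. This argument does not require
$\lambda\notin a(\mathbb T)$ or $p\le q$.

The hypothesis of part (b) needs a comment. The $\ell^2$ solutions of
\eqref{eq:diff} with $t=q$ form a space of dimension $p+q-m$, so the hypothesis
can be met only if $k_1\le m$. In \cite{bimmr} (we always refer to the arXiv
version) this dimension is taken to be $p$, and the theorem is used also for
$k_1>m$, with a basis of the solutions for $t=m$. In that wider reading part
(b) is false. Theorem \ref{th:main} determines which eigenvectors the NEP then
yields, and Section \ref{sec:general} contains a real symmetric tridiagonal
example where an isolated eigenvalue is missed.

The same identity repairs the reduction. Let $r$ be the rank of the part of $E$
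below row $m$, and let $p$ be the number of zeros of $z^m(a(z)-\lambda)$ in the
open unit disk. Theorem \ref{th:general} identifies $\ker(A-\lambda I)$, for
every $k_1$ and every $\lambda\in\mathbb C$, with the kernel of an explicit
$(m+r)\times(p+r)$ matrix whose first $p$ columns are $WV(\lambda)$.

The device behind the proof is borrowed from the stability theory of finite
difference schemes \cite{kreiss}, where a sequence is extended to the left by
$m$ ghost entries. The closest works are those of Coulombel and Faye
\cite{cf} and of Boutin, Le Barbenchon and Seguin \cite{bls}. In
\cite[Lemma 4]{cf}, eigenvalues of a dissipative scheme posed on extended
sequences are detected, in a region where the winding number is zero, through
the stable subspace of a first order system. In \cite[equation (8)]{bls} the
ghost entries are eliminated to produce a QT matrix, and for $k_1\le m$ our
identity amounts to reversing that elimination. The separation into interior
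and boundary equations, which underlies the intermediate NEP of \cite{bimmr},
is developed in \cite{bw} and \cite{caov}. The embedding of a band Toeplitz
matrix in a triangular one is also known, see for instance \cite{bpz}. Our
contribution is the direct derivation of Theorem \ref{th:orig} from these
elementary ideas, together with its exact range of validity and its correction
for $k_1>m$.

\subsection{Paper organization}
Section \ref{sec:prel} describes the solutions of \eqref{eq:diff}. Theorem
\ref{th:orig} is proved in Section \ref{sec:red}. The later sections are not
needed for that proof: Section \ref{sec:general} treats corrections reaching
below row $m$, Section \ref{sec:basis} discusses the choice of $V(\lambda)$,
and Section \ref{sec:concl} contains the conclusions.

\section{Preliminaries}\label{sec:prel}
Kernels of matrices with infinitely many columns are taken in $\ell^2$, a
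semicolon separates block rows, and blocks of size zero are omitted.

Fix $\lambda\in\mathbb C$ and set $b(z)=z^m(a(z)-\lambda)$. Let
$\xi_1,\ldots,\xi_{m+n}$ be the zeros of $b(z)$, repeated according to
multiplicity, where $\xi_1,\ldots,\xi_p$ are those of modulus less than 1. If
$\lambda\notin a(\mathbb T)$, the argument principle gives
$p=m+\wind(a-\lambda)$. Thus $p$ agrees with the number in Theorem
\ref{th:orig} and is constant on each component $\Omega$.

Let $L=b(Z)$. This is an upper triangular Toeplitz matrix with diagonal entries
$a_{-m}$, and equation \eqref{eq:diff} reads $LZ^{t-m}\bm x=0$. We include a
proof of the following standard fact.

\begin{lemma}\label{lem:dim}
For every $\lambda\in\mathbb C$ and $t\ge m$, the $\ell^2$ solutions of
\eqref{eq:diff} form a space of dimension $p+t-m$. In particular,
$\dim\ker L=p$.
\end{lemma}

\begin{proof}
We have $L=a_n\prod_{j=1}^{m+n}(Z-\xi_jI)$. A factor with $|\xi_j|\ge1$ is
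injective on $\ell^2$, because $Z\bm x=\xi_j\bm x$ forces
$x_i=\xi_j^{i-1}x_1$. Hence $\ker L=\ker s(Z)$, where
$s(z)=\prod_{j=1}^p(z-\xi_j)$. If $p=0$ this kernel is trivial. Otherwise,
$s(Z)\bm x=0$ says that the vectors $\bm y_i=(x_i,\ldots,x_{i+p-1})^T$ satisfy
$\bm y_{i+1}=F\bm y_i$, where $F$ is the companion matrix of $s(z)$. Each
$\bm y_1\in\mathbb C^p$ determines one solution, which lies in $\ell^2$ since
$F$ has spectral radius less than 1. So $\dim\ker L=p$. Finally,
$LZ^{t-m}\bm x=0$ means that $\bm x$ consists of $t-m$ arbitrary entries
followed by a vector of $\ker L$.
\end{proof}

From now on, $V(\lambda)$ is any $\infty\times p$ matrix whose columns are a
basis of $\ker L$.

\section{Analysis of the eigenvalue problem}
Partition $E=[E_1;E_2]$, where $E_1$ has $m$ rows, and let $r\le q-m$ be the
rank of $E_2$. Write $E_2=QR$, where the $r$ columns of $Q$ are a basis of the
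column space of $E_2$, so that $\ker R=\ker E_2$. Define
\begin{equation}\label{eq:W}
W=\begin{bmatrix}-B&E_1\\0_{r\times m}&R\end{bmatrix},\qquad
B=\begin{bmatrix}a_{-m}&\cdots&a_{-1}\\&\ddots&\vdots\\&&a_{-m}\end{bmatrix}.
\end{equation}
This is the matrix $W$ of \cite{bimmr}, where $R$ comes from a rank revealing
QR factorization. It has $m+r$ rows, and only its first $m+k_2$ columns can be
nonzero. The $m\times m$ matrix $B$ is invertible since $a_{-m}\ne0$.

\subsection{Reduction to a finite problem}\label{sec:red}
Write a vector of $\ell^2$ as $\bm x=[\bm g;\bm v]$, with $\bm g\in\mathbb C^m$
and $\bm v=Z^m\bm x$. The first $m$ columns of $L$ form $[B;0]$ and the
remaining ones form $T(a)-\lambda I$. Therefore
\begin{equation}\label{eq:key}
(A-\lambda I)\bm v=L\bm x+
\begin{bmatrix}E_1\bm v-B\bm g\\QR\bm v\end{bmatrix},
\qquad\text{while}\qquad
W\bm x=\begin{bmatrix}E_1\bm v-B\bm g\\R\bm v\end{bmatrix}.
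\end{equation}
By the second formula, $W\bm x=0$ if and only if $\bm g=B^{-1}E_1\bm v$ and
$E_2\bm v=0$. Thus $\bm x\mapsto\bm v$ is a bijection from $\ker W$ onto
$\ker E_2$. By the first formula, $(A-\lambda I)\bm v=L\bm x$ for
$\bm x\in\ker W$. For such $\bm x$, then, $A\bm v=\lambda\bm v$ holds exactly
when $\bm x=V(\lambda)\bm\beta$ for some $\bm\beta$, which is unique. This
proves the following result.

\begin{theorem}\label{th:main}
For every $\lambda\in\mathbb C$, the map
$\bm\beta\mapsto Z^mV(\lambda)\bm\beta$ is a linear bijection from the kernel
of $WV(\lambda)$ onto
$\{\bm v\in\ell^2:\ A\bm v=\lambda\bm v,\ E_2\bm v=0\}$. If $k_1\le m$, the
latter space is $\ker(A-\lambda I)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:orig}]
(a) At every point of $\Omega$, the matrix $WV(\lambda)$ has $p$ columns and
$m+r\le q<p$ rows. Its kernel is nontrivial, so Theorem \ref{th:main} provides
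an eigenvector.

(b) By Lemma \ref{lem:dim}, the hypothesis on the basis gives $q=m$. Hence it
is a basis of $\ker L$, we have $k_1\le m$, and Theorem \ref{th:main} is the
claim.
\end{proof}

\subsection{A formulation for corrections with more than $m$ rows}\label{sec:general}
The condition $E_2\bm v=0$ cannot be dropped from Theorem \ref{th:main}. With
$\bm e_i$ denoting the coordinate vectors, take
\begin{equation}\label{eq:ex}
a(z)=z^{-1}+z,\qquad E=\tfrac85\,\bm e_2\bm e_2^T,\qquad \lambda=\tfrac52 .
\end{equation}
The vector $\bm v=(\frac25,1,\frac12,\frac14,\ldots)^T$ satisfies
$A\bm v=\lambda\bm v$. The zeros of $b(z)$ are $\frac12$ and $2$, so $p=m=1$,
$q=2$, and we may take $V(\lambda)=(1,\frac12,\frac14,\ldots)^T$. With
$Q=\bm e_1$ we have $W\bm x=(-x_1,\frac85x_3)^T$. Hence
$WV(\lambda)=(-1,\frac25)^T$ has trivial kernel, although $\lambda$ is an
eigenvalue.

To recover all the eigenvectors we treat $\bm\gamma=R\bm v$ as a further
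unknown, as is customary for low rank corrections. Since $[0_{m\times r};Q]$
vanishes below row $q$ and $L$ is upper triangular with nonzero diagonal, back
substitution gives a unique $\infty\times r$ matrix $Y(\lambda)$, vanishing
below row $q$, such that
\[
LY(\lambda)=-\begin{bmatrix}0_{m\times r}\\Q\end{bmatrix}.
\]
The only divisions are by $a_{-m}$, so the entries of $Y(\lambda)$ are
polynomials in $\lambda$.

Consider the pairs $(\bm x,\bm\gamma)\in\ell^2\times\mathbb C^r$ such that
$W\bm x=[0;\bm\gamma]$. By \eqref{eq:key}, this condition means
$\bm g=B^{-1}E_1\bm v$ and $\bm\gamma=R\bm v$. Thus
$(\bm x,\bm\gamma)\mapsto\bm v$ is a bijection from the set of these pairs onto
the whole of $\ell^2$. For such a pair, \eqref{eq:key} also gives
\[
(A-\lambda I)\bm v=L\bm x+[0;Q\bm\gamma]=L\bigl(\bm x-Y(\lambda)\bm\gamma\bigr).
\]
So $A\bm v=\lambda\bm v$ holds exactly when
$\bm x=V(\lambda)\bm\beta+Y(\lambda)\bm\gamma$ for some $\bm\beta$, which is
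unique. For $\bm x$ of this form, the condition $W\bm x=[0;\bm\gamma]$ becomes
\begin{equation}\label{eq:nep}
\widehat W\widehat V(\lambda)\begin{bmatrix}\bm\beta\\\bm\gamma\end{bmatrix}=0,
\qquad
\widehat W=\begin{bmatrix}0&-B&E_1\\-I_r&0&R\end{bmatrix},\qquad
\widehat V(\lambda)=\begin{bmatrix}0&I_r\\V(\lambda)&Y(\lambda)\end{bmatrix}.
\end{equation}
Here $\widehat W$ is constant, and $\widehat W\widehat V(\lambda)$ has size
$(m+r)\times(p+r)$. We have proved the following.

\begin{theorem}\label{th:general}
For every $k_1$ and every $\lambda\in\mathbb C$, the map
$(\bm\beta,\bm\gamma)\mapsto Z^m(V(\lambda)\bm\beta+Y(\lambda)\bm\gamma)$ is a
linear bijection from the solutions of \eqref{eq:nep} onto
$\ker(A-\lambda I)$. In particular, if $p>m$ then $\lambda$ is an eigenvalue of
$A$, and if $p=m$ then $\lambda$ is an eigenvalue if and only if
$\det(\widehat W\widehat V(\lambda))=0$.
\end{theorem}

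For $r=0$, equation \eqref{eq:nep} is the NEP of \cite{bimmr}. For
$\lambda\notin a(\mathbb T)$, the assertion about $p>m$ is also a familiar
consequence of the invariance of the Fredholm index under compact
perturbations.

Return to the matrix in \eqref{eq:ex}, and write $\lambda\notin[-2,2]$ as
$\xi+\xi^{-1}$ with $0<|\xi|<1$. With $V(\lambda)=(1,\xi,\xi^2,\ldots)^T$ and
$Y(\lambda)=-(\lambda,1,0,\ldots)^T$ we get
\[
\widehat W\widehat V(\lambda)=
\begin{bmatrix}-1&\lambda\\\frac85\xi^2&-1\end{bmatrix},\qquad
\det(\widehat W\widehat V(\lambda))
=-\tfrac85\bigl(\xi-\tfrac12\bigr)\bigl(\xi^2+\tfrac12\xi+\tfrac54\bigr).
\]
The only zero with $|\xi|<1$ is $\frac12$. So the missed eigenvalue $\frac52$
is recovered, and it is the only one outside $[-2,2]$.

In general, all the $p+r$ unknowns are needed to parametrize the eigenspace.
Given $a(z)$, $\lambda$ and $q\ge m$, choose $E$ supported in the first $q$ rows
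so that these rows of $A-\lambda I$ vanish. The first $q-m$ rows of $E_2$ are
in echelon form with pivots $-a_{-m}$, so $r=q-m$. The kernel of $A-\lambda I$
is the solution space of \eqref{eq:diff} with $t=q$, which has dimension $p+r$
by Lemma \ref{lem:dim}.

\subsection{The Vandermonde and Frobenius bases}\label{sec:basis}
Both bases used in \cite{bimmr} are admissible in Theorems \ref{th:main} and
\ref{th:general}. If $\xi_1,\ldots,\xi_p$ are distinct, the Vandermonde matrix
$(\xi_j^{i-1})$ has $p$ independent columns in $\ker L$. For arbitrary zeros,
the proof of Lemma \ref{lem:dim} gives
$\bm x=[\bm y_1;\bm y_{p+1};\bm y_{2p+1};\ldots]=U(\lambda)\bm y_1$ for
$\bm x\in\ker L$, where
\[
U(\lambda)=[I;F^p;F^{2p};\ldots].
\]
This is the Frobenius basis. The regularity needed for Newton's method, obtained
in \cite{bimmr} from the implicit function theorem, extends to \eqref{eq:nep}.
We use the power sum argument from the classical proof of the Weierstrass
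preparation theorem; see \cite[Lemma 16]{bls} for a related one.

\begin{proposition}
If $V(\lambda)=U(\lambda)$, the entries of $\widehat W\widehat V(\lambda)$, and
hence those of $WU(\lambda)$, are holomorphic on each connected component
$\Omega$ of $\mathbb C\setminus a(\mathbb T)$.
\end{proposition}

\begin{proof}
For $\lambda\in\Omega$ the polynomial $b(z)$ has no zero on $\mathbb T$, so the
power sums
\[
\sum_{j=1}^p\xi_j^k=\frac1{2\pi\cu}\int_{\mathbb T}z^k\frac{b'(z)}{b(z)}\,dz,
\qquad k\ge1,
\]
are holomorphic in $\lambda$. By Newton's identities, so are the coefficients
of $s(z)$. The entries of $\widehat W\widehat V(\lambda)$ are polynomials in
these coefficients and in $\lambda$.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
The reduction theorem of \cite{bimmr} follows from the identity \eqref{eq:key},
the invertibility of $B$, and the standard count of decaying solutions. The
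problem $WV(\lambda)\bm\beta=0$ gives all the eigenpairs when $E$ is confined to
the first $m$ rows, while \eqref{eq:nep} gives them for every finitely supported
$E$, including those with $\lambda\in a(\mathbb T)$.

We have not studied \eqref{eq:nep} numerically. The entries of $Y(\lambda)$ can
grow quickly with $q$, and it remains to find a scaling of the additional
columns that is suitable for Newton's iteration in floating point arithmetic.

\end{document}
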